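# CRITICAL STEP SIZES OF FIBER-SAMPLED MIRROR DESCENT FOR TENSOR DECOMPOSITION WITH β-DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The factors of a canonical polyadic decomposition (CPD) can be rescaled without changing the model, but a mirror descent step depends on their scales. We ask what fiber-sampled stochastic mirror descent does to these scales when it uses the kernel $y^{\beta-1}$ prescribed for the β-divergence with $\beta<1$. Sampling noise drives the scales apart, and this can eject the iterates from a nondegenerate local minimizer. For step sizes proportional to $t^{-\gamma}$ we determine the exact exponent that separates stability from instability. A positive rank-one term requires $\gamma>1/2$. For a term with zeros in $k\ge1$ of its $N\geq 3$ modes, the critical exponent is
$$\frac12+\frac{(1-\beta)(N-2k)}{2N(3-\beta)}.$$
Hence the Robbins–Monro conditions are insufficient when $1\le k<N/2$, however small the initial step is, and unnecessary when $k>N/2$. Rebalancing the factors after each step removes the threshold.

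***Index Terms***— Tensor decomposition, β-divergence, stochastic mirror descent, scaling ambiguity, step size

## 1. INTRODUCTION

Nonnegative CPD under the β-divergence with $\beta<1$, which includes the Itakura–Saito divergence, is used for data whose noise grows with the signal. Pu, Ibrahim, Fu and Hong [1] proposed to compute it by sampling a mode and a few tensor fibers, and then taking a mirror descent step on one factor. For $\beta<1$ they match the geometry of the loss with the kernel $y^{\beta-1}$, whose step has a closed form on the nonnegative orthant. Their convergence theorem allows diminishing step sizes, but assumes compact constraint sets.

The method was extended to other losses in [2] and accelerated in [3]. General theory for nonconvex stochastic mirror descent, e.g., [4], assumes global relative smoothness, which this loss and kernel do not have on the orthant. Classical stochastic approximation suggests that $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$ should suffice near a nondegenerate minimizer [5]. With bounded noise, even $\eta_t=o(1/\log t)$ is usually enough [6]. However, a CPD minimizer is a noncompact orbit of rescaled factors, and these results do not control the motion along it.

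Such motion has been studied for other algorithms. Gradient flow conserves the differences between the squared norms of factors [7], and mirror flows have analogous conservation laws [8]. For Euclidean stochastic gradient descent, noise breaks these laws and moves the scales toward an equilibrium [9]; see [10] for drift along general manifolds of minimizers. Iterates can also wander within a flat set of minimizers while the objective is unaffected [11].

In this paper we show that, for the kernel $y^{\beta-1}$, the motion of the scales reinforces itself and can destabilize the fitted tensor. We find the critical step size exponent for every $\beta<1$, every order $N\ge3$, every rank and every zero pattern. To our knowledge, neither the instability nor its threshold has been identified before.

## 2. SETTING AND MAIN RESULTS

### 2.1. The Algorithm

Let $N\ge3$ and $p=1-\beta>0$, and let $X$ be a positive $I_1\times\cdots\times I_N$ tensor. Write $a_{n,r}$ for column $r$ of the factor $A_n$, and set
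$$T_r=a_{1,r}\circ\cdots\circ a_{N,r},\qquad M=\sum_{r=1}^RT_r,\qquad F=\frac1{\prod_nI_n}\sum_{\boldsymbol i}d_\beta(X_{\boldsymbol i},M_{\boldsymbol i}).$$
Here $d_\beta$ is the β-divergence, defined by $d_\beta(x,x)=0$ and $\partial_yd_\beta(x,y)=y^{\beta-2}(y-x)$. Let $Z=M^{\cdot(\beta-2)}\circledast(M-X)$, with entrywise power and product. A *rescaling* multiplies the $N$ factors of each term by positive numbers with product one. It does not change $\boldsymbol T=(T_1,\dots,T_R)$.

We study Algorithm 1 of [1] on the orthant, with the kernel $y^{-p}/p$ and a positive starting point $\boldsymbol A^0$. Iteration $t$ draws uniformly a mode $n$ and a set $\mathcal F$ of $B$ of the $J_n=\prod_{m\ne n}I_m$ mode-$n$ fibers, where $1\le B<\min_nJ_n$. Let $Z_n$ be the $J_n\times I_n$ unfolding of $Z$, and $H_n$ the Khatri–Rao product of the other factors. The update is
$$A_n^{\cdot(-p-1)}\leftarrow A_n^{\cdot(-p-1)}+\eta_t\hat G_n,\qquad \hat G_n=\frac{Z_n(\mathcal F,:)^TH_n(\mathcal F,:)}{BI_n}.\tag{1}$$
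If an entry on the right is not positive, the mirror step has no solution and the algorithm stops. We count such a *breakdown* as leaving every neighborhood for good.

**Assumption 1.** *The decomposition $\boldsymbol T^*$ has nonzero terms, nonnegative factors $\boldsymbol A^*$ and $M^*>0$. Moreover:*

*(A1) The partial derivatives of $F$ vanish at the positive entries of $\boldsymbol A^*$ and are positive at its zero entries.*

*(A2) Let $F_0$ be $F$ as a function of the logarithms of the positive entries, with the other entries held at zero. Its Hessian at $\boldsymbol A^*$ is positive semidefinite, with the rescalings as its kernel.*

*(A3) For all $n$ and $r$, some mode-$n$ fiber of $Z^*\circledast T_r^*$ has a nonzero sum.*

The first two conditions describe a nondegenerate local minimizer. The third says that fiber sampling is noisy there. Section 6 shows that the assumption holds on open sets of data tensors.

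### 2.2. The Critical Exponent

Unless stated otherwise, $\eta_t=\eta(t+1)^{-\gamma}$ with $0\le\gamma\le1$.

• **Stability:** $\boldsymbol T^*$ is *stable* if each neighborhood $\mathcal V$ of it contains a neighborhood $\mathcal U$ with the following property. From every $\boldsymbol A^0$ with $\boldsymbol T^0\in\mathcal U$, the probability that $\boldsymbol T^t$ stays in $\mathcal V$ and converges to $\boldsymbol T^*$ tends to one as $\eta\downarrow0$.

• **Instability:** $\boldsymbol T^*$ is *unstable* if it has a neighborhood $\mathcal V$ such that, from every $\boldsymbol A^0$, the probability that $\boldsymbol T^t$ stays in $\mathcal V$ forever tends to zero as $\eta\downarrow0$.

Let $k_r$ be the number of modes $n$ for which $a^*_{n,r}$ has a zero entry. Define
$$\gamma_0=\frac12,\qquad \gamma_k=\frac{N+(N-k)p}{N(p+2)}\quad(1\le k\le N),\qquad \gamma^*=\max_r\gamma_{k_r}.$$

**Theorem 1.** *Under Assumption 1, $\boldsymbol T^*$ is stable if $\gamma>\gamma^*$ and unstable if $\gamma<\gamma^*$.*

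**Table 1.** The exponent $\gamma_k$ for third-order tensors.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| $\beta=1/2$ | $1/2$ | $8/15$ | $7/15$ | $2/5$ |
| $\beta=0$ | $1/2$ | $5/9$ | $4/9$ | $1/3$ |
| $\beta\to-\infty$ | $1/2$ | $2/3$ | $1/3$ | $0$ |

In two regimes the failure is almost sure.

**Theorem 2.** *Under Assumption 1, $\boldsymbol T^*$ has a neighborhood $\mathcal V$ such that $\Pr(\boldsymbol T^t\in\mathcal V\text{ for all large }t)=0$ from every starting point, in each of these cases:*

*(a) $\gamma<1/(3-\beta)$, with any $\eta>0$;*

*(b) some $k_r=0$, and $(\eta_t)$ is any positive sequence with $\sum\eta_t^2=\infty$.*

**Theorem 3.** *Suppose that before each step the $N$ factors of every term are rescaled to have equal largest entries. Under Assumption 1, $\boldsymbol T^*$ is then stable for every $\gamma\in(0,1]$.*

**Remark 1** (Relation to [1])**.** These results concern a fixed kernel on the orthant, so they are consistent with a convergence theorem on compact sets. The synthetic experiment in [1] uses the orthant, $\beta=1/2$ and $\gamma=0.02$, but it also reweights the kernel at each step. Theorem 2(a) shows that, without some such modification, this schedule cannot converge to a minimizer satisfying Assumption 1.

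## 3. DYNAMICS OF THE SCALES

We write $\Delta$ for a one-step increment and $\mathbb E_t$ for expectation given the past. The constants $c,C$ and those in $\lesssim,\asymp$ do not depend on $t$ or $\eta$. From Section 4.2 on they may depend on $\boldsymbol A^0$. The notation $o(\cdot)$ refers to $\eta\downarrow0$, uniformly in $t$.

### 3.1. A Broken Conservation Law

Fix a term and drop the index $r$. Let $S_n$ be the support of $a_n^*$. Let $\mathcal D$ be the set of the $k$ modes in which $a_n^*$ has a zero, and call the other modes *full*. Define
$$u_{n,i}=a_n(i)^{-p},\quad q_n=\sum_{i\in S_n}u_{n,i},\quad Q_n=\sum_iu_{n,i},\quad \epsilon_{n,i}=\Big(\frac{q_n}{u_{n,i}}\Big)^{1/p},\quad \epsilon_n=\sum_{i\notin S_n}\epsilon_{n,i}.$$
Let $g_{n,i}=a_n(i)\hat G_n(i,r)$ if mode $n$ is drawn, and $g_{n,i}=0$ otherwise. With $\kappa=p/(p+1)$, the update (1) reads
$$u_{n,i}\leftarrow u_{n,i}\,f(\zeta_{n,i}),\qquad \zeta_{n,i}=\eta_tg_{n,i}/u_{n,i},\qquad f(\zeta)=(1+\zeta)^\kappa .$$
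Thus the effective step size of mode $n$ is $\eta_t/q_n$.

To define the last increment at a breakdown, put $f(\zeta)=1+\zeta$ for $\zeta\le-1$. For all real $\zeta$ we then have
$$|f(\zeta)-1|\le|\zeta|,\qquad 1+\kappa\zeta-f(\zeta)\asymp\min\{\zeta^2,|\zeta|\}.\tag2$$

**Lemma 1.** *There is a neighborhood $\mathcal N$ of $\boldsymbol T^*$ such that the following hold whenever $\boldsymbol T^t\in\mathcal N$.*

*(a) $\prod_nq_n\asymp1$. For $i\in S_n$, $u_{n,i}\asymp q_n$ and $|g_{n,i}|\lesssim1$. For $i\notin S_n$, $\epsilon_{n,i}\le1$, $|g_{n,i}|\lesssim\epsilon_{n,i}$ and $\mathbb E_tg_{n,i}\asymp\epsilon_{n,i}$.*

*(b) $|\Delta u_{n,i}|\le\eta_t|g_{n,i}|$. For some $b_t$ that does not depend on $n$,*
$$\mathbb E_t\Delta Q_n=b_t+O(\eta_t^2/q_n),\qquad \mathbb E_t\Delta q_n=b_t-d_n,\tag3$$
*where $d_n=D_n+e_n$, $D_n\asymp\min\{\eta_t^2/q_n,\eta_t\}$ and $e_n\asymp\eta_t\epsilon_n$.*

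*(c) For each $n$, with conditional probability at least $c$, $|\sum_{i\in S_n}g_{n,i}|\ge c$. If $\eta_t/q_n$ is small enough, then $\mathbb E_t(\Delta q_n)^2\gtrsim\eta_t^2$.*

*Proof.* The quantities $\epsilon_{n,i}$, $\prod q_n$ and, for each sample, $g_{n,i}/\epsilon_{n,i}$ are invariant under rescaling. They extend to continuous functions of $\boldsymbol T$ near $\boldsymbol T^*$. Since $N\mathbb E_tg_{n,i}=a_n(i)\,\partial F/\partial a_n(i)$, part (a) follows from (A1).

By (A3), some $B$ mode-$n$ fibers of $Z^*\circledast T_r^*$ have a nonzero total. Otherwise all fiber sums would be equal, and hence zero. Continuity gives the first claim of (c), and (2) gives the second.

The sum $\sum_i\mathbb E_tg_{n,i}=\langle Z,T_r\rangle/(N\prod_mI_m)$ does not depend on $n$. Let $b_t$ be $\kappa\eta_t$ times this sum, and put
$$e_n=\kappa\eta_t\sum_{i\notin S_n}\mathbb E_tg_{n,i},\qquad D_n=\sum_{i\in S_n}u_{n,i}\,\mathbb E_t[1+\kappa\zeta_{n,i}-f(\zeta_{n,i})].$$
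Then (b) follows from (2), (a) and (c). ∎

To first order the differences $Q_n-Q_m$ are conserved, as in [7, 8]. The two parts of $d_n$ compete. The noise term $D_n$ lowers the smallest $q_n$ fastest, which separates the scales. The boundary term $e_n$ grows with $q_n$, which holds the modes in $\mathcal D$ together.

### 3.2. Normalized Scales

To remove $b_t$ we use functions of the differences $q_n-q_m$ only. Let $\lambda(q)<\min_n q_n$ solve $\prod_n(q_n-\lambda)=1$, and set
$$x_n=q_n-\lambda,\qquad s_n=1/x_n,\qquad s=\sum_ns_n,\qquad \pi_n=s_n/s.$$
The ratios $x_n/q_n$ all lie on the same side of $1$, and in $\mathcal N$ their product is $\asymp1$. Hence $x_n\asymp q_n$.

Let $s_{(1)}\ge s_{(2)}$ be the two largest $s_n$. Since $\prod s_n=1$,
$$s_{(1)}s_{(2)}\ge s_{(1)}^{(N-2)/(N-1)}\ge1.\tag4$$
Writing $\partial_m=\partial/\partial q_m$, implicit differentiation gives $\partial_m\lambda=\pi_m$ and $\partial_m\log s_n=s_n(\pi_m-1_{m=n})$. Consequently
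$$|\partial_m\log s_n|\lesssim\min\{s_m,s_{(2)}\},\qquad|\partial_m^2\log s_n|\lesssim s_{(2)}^2,\qquad|\partial_m^2\lambda|\lesssim s_{(2)}.\tag5$$
Indeed, for $n\ne m$ the first derivative is $s_ns_m/s\le\min\{s_n,s_m\}$, and the case $n=m$ follows from $\sum_n\log s_n=0$. Differentiating once more gives the other two bounds.

### 3.3. Martingale Bounds

We use a standard exponential inequality; cf. [12].

**Lemma 2.** *Let $Y_t$ be adapted, and put $\mathcal M=\sum(\Delta Y_t-\mathbb E_t\Delta Y_t)$. All sums run over $t_1\le t<t_2$.*

*(a) Fix $t_1$ and $\alpha,x>0$, and suppose $\alpha|\Delta Y_t|\le1$ for $t\ge t_1$. With probability at least $1-2e^{-x}$, $|\mathcal M|\le\alpha\sum\mathbb E_t(\Delta Y_t)^2+x/\alpha$ for all $t_2$.*

*(b) Let $\nu_t=\eta(t+1)^{-c}$, and let $h_t\ge0$ be adapted. Suppose $|\Delta Y_t|\lesssim\nu_t$ and $\mathbb E_t(\Delta Y_t)^2\lesssim\nu_th_t$. For each fixed $\delta\in(0,1)$, the bound $|\mathcal M|\le\delta(1+\sum h_t)$ holds for all $t_1<t_2$ with probability $1-o(1)$. Almost surely it holds for all large $t_1$ and all $t_2$.*

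*Proof.* Part (a) follows from $e^y\le1+y+y^2$ for $|y|\le1$ and the maximal inequality for positive supermartingales. For (b), take $\alpha=c'\delta/\nu_{t_1}$ with $c'$ small and $x=\alpha\delta$, and sum the failure probabilities over $t_1$. ∎

Part (b) yields a *barrier argument*. Suppose $\mathbb E_t\Delta Y_t\le-2\delta h_t$ whenever $Y_t\ge y$. Applying the bound to each excursion above $y$ gives $Y_t\le\max\{y,Y_0\}+\delta+o(1)$ for all $t$. If the drift condition holds for all large $t$ and $\sum h_t=\infty$, then every late excursion ends, so $\limsup Y_t\le y+\delta$ almost surely.

## 4. INSTABILITY ANALYSIS

### 4.1. A Potential for the Imbalance

The key step is a potential that noise increases in every configuration of the scales, including those with ties.

**Lemma 3.** *There are $\delta_0>0$ and a function $W(q)$, with $0\le W\le\log s+C$, such that whenever $\boldsymbol T^t\in\mathcal N$ and $\eta_ts_{(1)}\le\delta_0$,*
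$$|\Delta W|\lesssim\eta_ts_{(2)},\qquad \mathbb E_t\Delta W\ge c\,\eta_t^2s_{(1)}s_{(2)}-CP_t,$$
*where $P_t=\eta_t\sum_m\min\{s_m,s_{(2)}\}\,\epsilon_m$.*

*Proof.* We take $W=\log s+K\chi$ with $\chi=\sum_n\pi_n^j$, for constants $j$ and $K$ chosen below. Relabel the modes so that $s_1\ge s_2\ge\cdots$ at time $t$, and put $\ell_n=\Delta\log s_n$.

A step changes one coordinate of $q$, by $O(\eta_t)$. By (5), all $s_n$ change by factors $1+O(\eta_ts_2)$ along this step, which proves the bound on $|\Delta W|$. Taylor's formula, (3) and (5) give
$$\mathbb E_t\ell_n=s_n\sum_m\pi_m(D_n-D_m)+O(\eta_t^2s_2^2+P_t),\tag6$$
where $D_m\asymp\eta_t^2s_m$. Also,
$$\Delta\log s=\sum_n\pi_n\ell_n+O(\eta_t^2s_2^2),\qquad\Delta\pi_n=\pi_n\big(\ell_n-\Delta\log s+O(\eta_t^2s_2^2)\big).$$
So $\ell_n$, $\Delta\log s$ and $\Delta\pi_n$ all have conditional means $O(\eta_t^2s_1s_2+P_t)$. Fix a small constant $c_0>0$.

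*Case 1: $s_2\le c_0s_1$.* Here $D_1\ge2D_m$ for $m\ge2$. By (6), $\mathbb E_t\ell_1\ge c\eta_t^2s_1s_2-CP_t$, while $\mathbb E_t\ell_n\le C(\eta_t^2s_2^2+P_t)$ for $n\ge2$. Since $\pi_n\le c_0$ for $n\ge2$, a small $c_0$ ensures
$$\mathbb E_t\Delta\log s\ge c\eta_t^2s_1s_2-CP_t,\qquad \mathbb E_t\Delta\pi_n\le CP_t\quad(n\ge2).$$
By convexity, $\Delta\chi\ge-j\sum_{n\ge2}(\pi_1^{j-1}-\pi_n^{j-1})\Delta\pi_n$. Hence $\mathbb E_t\Delta\chi\ge-CjP_t$, and the claim holds for any $j\ge2$ and $K\geq0$.

*Case 2: $s_2>c_0s_1$.* Since $\partial_1\log s_n\ge0$ for $n\ge2$,
$$\partial_1\log\pi_1=\sum_{n\ge2}\pi_n(\partial_1\log s_1-\partial_1\log s_n)\le-s_1(1-\pi_1)^2 .$$
Lemma 1(c) then gives $\mathbb E_t(\Delta\pi_1)^2\gtrsim c_0^4\eta_t^2s_1^2$. Expand $\pi_1^j$ to second order and use convexity for the other summands of $\chi$. If $\delta_0$ is small in terms of $j$, we obtain
$$\mathbb E_t\Delta\chi\ge \pi_1^{j-2}\big[(cc_0^4j^2-Cj)\,\eta_t^2s_1^2-CjP_t\big],$$
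with $c,C$ independent of $j$. Choose $j$ so that $cc_0^4j^2>Cj$. As $\pi_1\ge1/N$, a large $K$ then makes $K\,\mathbb E_t\Delta\chi$ outweigh the term $O(\eta_t^2s_1s_2)$ in $\mathbb E_t\Delta\log s$. ∎

Suppose now that $\eta_ts_{(1)}>\delta_0$. By Lemma 1(c), with conditional probability at least $c$, some $|\zeta_{n,i}|$ with $i\in S_n$ exceeds $c\delta_0$. The step then breaks down or changes a nonvanishing slice of $T_r$ by a fixed relative amount. Choose $\mathcal V\subset\mathcal N$ so small that such a step leaves $\mathcal V$.

Let $\mathcal E$ be the event that $\boldsymbol T^t\in\mathcal V$ for all large $t$. By the conditional Borel–Cantelli lemma,
$$\eta_ts_{(1)}\le\delta_0\quad\text{for all large }t,\text{ almost surely on }\mathcal E.\tag7$$

### 4.2. Proof of Theorem 2

*Part (b).* For a positive term, $P_t=0$. Take a small $\alpha\in(0,1/2]$. Under the conditions of Lemma 3, (4) gives
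$$\mathbb E_t\Delta(-e^{-\alpha W})\ge\alpha e^{-\alpha W}\eta_t^2\big(cs_{(1)}s_{(2)}-C\alpha s_{(2)}^2\big)\gtrsim\eta_t^2 .$$
Let $t_2$ be the first time from $t_1$ on at which these conditions fail. Since $0\le e^{-\alpha W}\le1$,
$$\mathbb E\sum_{t_1\le t<t_2}\eta_t^2\le C .$$
Hence $t_2<\infty$ almost surely, for each $t_1$. With (7), this gives $\Pr(\mathcal E)=0$.

*Part (a).* We show that the zero entries can resist the noise only to a limited extent. Put
$$\Theta=\sum_n\sum_{i\notin S_n}\log u_{n,i},\qquad G_t=\eta_t\sum_ns_n\epsilon_n^{p+1}.$$
Recall that $u_{n,i}=q_n\epsilon_{n,i}^{-p}$. Under the conditions of Lemma 3, with $\delta_0$ small, Lemma 1(a) gives $|\Delta\Theta|\lesssim G_t\lesssim1$ and $\mathbb E_t\Delta\Theta\gtrsim G_t$. By (7), on $\mathcal E$ we eventually have $\eta_t\lesssim q_n\lesssim u_{n,i}\lesssim 1+\eta t$. So $W$ and $|\Theta|$ are $O(\log t)$ for large $t$.

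Apply Lemma 2(a) on the window $[t,2t)$, with a small constant $\alpha$ and $x=2\log t$, to the increments of $W$ and of $\Theta$. We set these increments to zero when the conditions of Lemma 3 fail. By Borel–Cantelli, almost surely on $\mathcal E$ and for large $t$, the sums over the window satisfy
$$\sum G_{t'}\lesssim\log t,\qquad\sum\eta_{t'}^2s_{(1)}s_{(2)}\lesssim\log t+\sum P_{t'} .\tag8$$

For any $\delta>0$, splitting the modes according to whether $\epsilon_m\le\delta\eta_ts_{(1)}$ gives
$$P_t\le N\delta\,\eta_t^2s_{(1)}s_{(2)}+(\delta\eta_ts_{(1)})^{-p}G_t .$$
Let $\mu_t\le\delta_0$ be the minimum of $\eta_{t'}\sqrt{s_{(1)}s_{(2)}}$ over the window. With $\delta$ small, (8) yields $t\mu_t^2\lesssim\mu_t^{-p}\log t$. Therefore
$$\mu_t\lesssim\Big(\frac{\log t}{t}\Big)^{1/(p+2)}\quad\text{for all large }t,\text{ almost surely on }\mathcal E.\tag9$$
This holds for every $\gamma$ and $k$. By (4), $\mu_t\gtrsim\eta_t$, which contradicts (9) if $\gamma<1/(p+2)$. ∎

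### 4.3. Proof of Instability in Theorem 1

Choose a term with $\gamma<\gamma_k$. Theorem 2 covers $k=0$ and $k=N$, so let $1\le k<N$. We show that the full modes are driven to large values of $q_m$. Work up to the first exit from $\mathcal N$, with $\eta\le1$, and put
$$\Lambda_t=1+\sum_{t'<t}\sum_{n\in\mathcal D}d_n,\qquad\omega=\frac{p+2}{p+1},\qquad v_t=\Big(1+\sum_{t'<t}\eta_{t'}^\omega\Big)^{1/\omega}.$$

*Step 1: $\Lambda_t\gtrsim v_t$.* For $i\notin S_n$ we have $|\Delta u_{n,i}|\lesssim d_n$, so $u_{n,i}\lesssim\Lambda_t$. For $n\in\mathcal D$, minimizing over $q_n$ gives
$$d_n\gtrsim\min\{\eta_t^2/q_n,\eta_t\}+\eta_t(q_n/\Lambda_t)^{1/p}\gtrsim\eta_t^\omega\Lambda_t^{1-\omega}.$$
Sum over time and use that $\Lambda_t$ increases.

*Step 2: with probability $1-o(1)$, $q_m\gtrsim\Lambda_t$ for all full $m$ and all $t$.* Since $\omega<2$,
$$\sum_t\eta_t^2/v_t^2\le\eta^{2-\omega}\sum_t\eta_t^\omega/v_t^2=o(1).\tag{10}$$
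By Kolmogorov's inequality and summation by parts, with probability $1-o(1)$ the martingale part of every $q_n$ is $o(v_t)$ for all $t$.

On this event, suppose inductively that $q_m\ge c_1\Lambda$ for all full $m$ at all times before $t$. By (10), the accumulated $d_m$ of a full mode is at most $(C/c_1)\sum_{t'<t}\eta_{t'}^2/v_{t'}=o(v_t)$. By (3), $q_m-q_n$ has drift $d_n-d_m$. So all differences of the $q$'s are $O(\Lambda_t)$, and averaging over $n\in\mathcal D$ gives
$$q_m\ge\Lambda_t/k-C-o(\Lambda_t).$$
If $\Lambda_t$ exceeds a suitable constant, then $q_m\ge\Lambda_t/(2k)$. Otherwise the differences are bounded, and $\prod q_n\asymp1$ gives $q_m\asymp1$. The constants in these two bounds do not depend on $c_1$, so the induction closes for small $c_1$.

*Step 3.* Suppose that the event of Step 2 occurs and that $\boldsymbol T^t$ never leaves $\mathcal V$. Then
$$\prod_{n\in\mathcal D}s_n\gtrsim\Lambda_t^{N-k},\qquad \Lambda_t\gtrsim\eta_t\,t^{(p+1)/(p+2)}.\tag{11}$$

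If $k\ge2$, then $\sqrt{s_{(1)}s_{(2)}}$ is at least the geometric mean of the $s_n$ over $\mathcal D$. Comparing (11) with (9) forces
$$-\frac{\gamma N}k+\frac{(N-k)(p+1)}{k(p+2)}\le-\frac1{p+2},$$
which is $\gamma\ge\gamma_k$.

If $k=1$, then (7) and (11) give $\eta_t^2\Lambda_t^{N-1}\lesssim\Delta\Lambda_t\lesssim1$ for large $t$. So $\Lambda_t^{-(N-2)}$ decreases by at least $c\eta_t^2$ per step. Summing over $[t,2t)$ gives $t\eta_t^2\Lambda_t^{N-2}\lesssim1$. By (11),
$$1-N\gamma+\frac{(N-2)(p+1)}{p+2}\le0,$$
which is $\gamma\ge\gamma_1$.

In both cases the supposed event has probability zero. Hence the probability of staying in $\mathcal V$ is $o(1)$. ∎

## 5. STABILITY ANALYSIS

### 5.1. Tracking the Scales

Above the threshold, the scales may still diverge, but slowly enough. Put $\tau_t=1+\sum_{t'<t}\eta_{t'}$.

**Lemma 4.** *Let $\gamma>\gamma_k$. There is $c>0$ such that, with probability $1-o(1)$, until the first exit from $\mathcal N$,*
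$$\eta_t/q_n\lesssim\nu_t=\eta(t+1)^{-c},\qquad\epsilon_n\lesssim\tau_t^{-N/(N+kp)}\qquad\text{for all }n.$$

*Proof.* Let $k=0$ first, so that $\sum\eta_t^2=o(1)$. While $\min_n q_n$ exceeds a given constant, (3) and Kolmogorov's inequality show that the differences $q_n-q_m$ change by $o(1)$. Since $\prod q_n\asymp1$, we get $q_n\asymp1$ throughout.

For $k\ge1$, define
$$\bar u=\tau_t^{kp/(N+kp)},\qquad\bar q=\bar u^{-(N-k)/k},\qquad h_t=\eta_t(\bar q/\bar u)^{1/p}=\eta_t\bar u/\tau_t .$$
Then $\sum_{t'<t}h_{t'}\lesssim\bar u$. The inequality $\gamma>\gamma_k$ gives, for some $c>0$,
$$\frac{\eta_t}{\bar q}\le\frac{\eta_t^2}{\bar qh_t}=\eta_t\,\tau_t^{(N+(N-k)p)/(N+kp)}\lesssim\nu_t.\tag{12}$$
We show that $q_n\asymp\bar q$ on $\mathcal D$, and that the other $q_n$ and all $u_{n,i}$ with $i\notin S_n$ are $\asymp\bar u$. This implies the lemma.

Put $\Psi=\sum_{n\in\mathcal D}x_n$. Stop on leaving $\mathcal N$, or when $\Psi>K\bar q$, or when $\min_n q_n<\bar q/K$. Below, the $o(\cdot)$ terms may depend on $K$, but the constants do not. Before stopping, (12) gives $\eta_t^2/q_n=o(h_t)$ for every $n$. We work on the event, of probability $1-o(1)$, that Lemma 2(b) holds for the stopped processes named below.

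*Step 1: lower bounds.* For $i\notin S_n$, the increment of $a_n(i)^{-p-1}$ in (1) is $O(\eta_tq_n^{1/p})$ and has mean $\asymp\eta_tq_n^{1/p}$. Applying Lemma 2(b) to this process and to $Q_n$ gives
$$u_{n,i}\asymp V_n:=\Big(1+\sum_{t'<t}\eta_{t'}q_n^{1/p}\Big)^\kappa,\qquad Q_n-Q_m=O(1)+o(\bar u).\tag{13}$$

Let $V=\max_{\mathcal D}V_n$. Some mode has $q_n\lesssim1$. So, up to time $t$, every $Q_n$ is at most a constant times $V'=V+o(\bar u)$. Hence $\prod_{\mathcal D}q_n\gtrsim V'^{-(N-k)}$ up to time $t$, and therefore
$$V^{1/\kappa}\gtrsim\tau_tV'^{-(N-k)/(kp)}.$$
Since $1/\kappa+(N-k)/(kp)=(N+kp)/(kp)$, this gives $V'\gtrsim\bar u$, and thus $V\gtrsim\bar u$.

It follows that $Q_n\asymp V$ for all $n$. For large $V$ this is (13), and for bounded $V$ it follows from $\prod q_n\asymp1$. In particular, full modes have $q_m\gtrsim\bar u$, so $\min_nq_n\lesssim\bar q$.

*Step 2: upper bounds.* By (3) and (5),
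$$\mathbb E_t\Delta\Psi=-\sum_{n\in\mathcal D}(1-k\pi_n)d_n+o(h_t).$$
If $n\in\mathcal D$ and $\pi_n\ge1/(2k)$, then $q_n\lesssim\min_mq_m\lesssim\bar q\le1$. For such $n$ we have $V_n\gtrsim Q_n\gtrsim\bar u$, and so $d_n\lesssim h_t$. Hence
$$\mathbb E_t\Delta\Psi\le-\tfrac12\sum_{n\in\mathcal D}d_n+Ch_t.\tag{14}$$
Sum over time and apply Lemma 2(b) to $\Psi$. With $\Lambda_t$ as in Section 4.3, we get $\Psi+\Lambda_t\lesssim\bar u$. Since $V\lesssim\Lambda_t$, it follows that $V\asymp\bar u$.

*Step 3: confinement.* We now have $\sum_{\mathcal D}d_n\gtrsim\eta_t(\Psi/\bar u)^{1/p}=h_tY^{1/p}$, where $Y=\Psi/\bar q$. The change of $\bar q$ contributes at most $CY\eta_t/\tau_t\lesssim h_t/\bar q$ to $\Delta Y$, because $\Psi\lesssim\bar u$. So (14) gives
$$\mathbb E_t\Delta Y\le(C-cY^{1/p})\,h_t/\bar q.$$
By (12), Lemma 2(b) applies to $Y$ with $h_t/\bar q$ in place of $h_t$. The barrier argument gives $Y\lesssim1$.

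Thus $q_n\lesssim\bar q$ on $\mathcal D$, while $q_m\asymp\bar u$ for full $m$. Since $\bar q^k\bar u^{N-k}=1$, also $q_n\gtrsim\bar q$ on $\mathcal D$, and $V_n\asymp Q_n\asymp\bar u$. None of these constants depends on $K$. For large $K$, the process can therefore stop only by leaving $\mathcal N$. ∎

### 5.2. Descent with Unequal Step Sizes

The effective steps of different modes can now differ by powers of $t$. The noise of a fast mode may then exceed the descent of a slow one, so $F$ alone is not an adequate Lyapunov function. We use a variant of Meshulam's theorem that products of projections onto finitely many affine subspaces stay bounded [13].

**Lemma 5.** *Let the vectors $L_1,\dots,L_d$ span a Euclidean space. There is $K_0$ with the following property. If*
$$y_{t+1}=y_t-\sum_i\sigma_{t,i}\big(\langle L_i,y_{t+1}\rangle+e_{t,i}\big)L_i,\qquad\sigma_{t,i}\ge0,\quad|e_{t,i}|\le\delta,$$
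*with $\delta>0$, then $\|y_t\|^2\le\|y_0\|^2+K_0^2\delta^2$. If also $\sum_t\min_i\sigma_{t,i}=\infty$, then $\limsup\|y_t\|\le K_0\delta$.*

*Proof.* Let $E$ range over the finitely many subspaces spanned by subsets of the $L_i$, with orthogonal projectors $\Pi_E$ and $\Pi_E^\perp$. For a large constant $b$, put
$$\Phi(y)=\max_E\big(\|\Pi_E^\perp y\|^2+\delta^2b^{2\dim E}\big).$$
Let $E$, of dimension $j$, attain the maximum at $y=y_{t+1}$.

Comparison with $\{0\}$ gives $\|\Pi_Ey\|\le\delta b^j$. For $L_i\notin E$, comparison with $E+\operatorname{span}L_i$ shows that $\alpha_i=\langle L_i,\Pi_E^\perp y\rangle$ satisfies
$$|\alpha_i|\ge\|\Pi_E^\perp L_i\|\,\delta b^j\sqrt{b^2-1}.$$
For large $b$ we therefore have $|\alpha_i|\ge\delta$ and $|\langle L_i,\Pi_Ey\rangle+e_{t,i}|\le|\alpha_i|/2$. By convexity,
$$\|\Pi_E^\perp y_t\|^2-\|\Pi_E^\perp y\|^2\ge2\langle\Pi_E^\perp y,\,y_t-y\rangle\ge\sum_{L_i\notin E}\sigma_{t,i}\alpha_i^2 .$$

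So $\Phi(y_t)$ never increases. It decreases by at least $\delta^2\min_i\sigma_{t,i}$ unless $E$ is the whole space. In that case $\Phi$ equals its minimum value, which we call $K_0^2\delta^2$. Both claims follow from $\|y\|^2\le\Phi(y)\le\|y\|^2+K_0^2\delta^2$. ∎

### 5.3. Proof of Stability in Theorem 1

Apply Lemma 4 to every term. Let $z$ collect the logarithms of the factor entries in the support of $\boldsymbol A^*$, now indexed by a single letter $i$. Write the Hessian in (A2) as $L^TL$, where $L$ has full row rank and columns $L_i$. Put $y=L(z-z^*)$, and let $\epsilon$ be the sum of the $\epsilon_n$ over all modes and terms.

The vector $y$ and the $\epsilon_{n,i}$ with $i\notin S_n$ are local coordinates for $\boldsymbol T$. By (A1) and (A2),
$$F-F^*\asymp\|y\|^2+\epsilon,\qquad N\mathbb E_tg_i=\langle L_i,y\rangle+O(\|y\|^2+\epsilon).\tag{15}$$
With $\sigma_i=\eta_t/((p+1)Nu_i)\lesssim\nu_t$, the update (1) reads
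$$\Delta z_i=-\sigma_i\big(Ng_i+O(\sigma_i)\big).$$
The same formula holds for the logarithms of the entries outside the support. In logarithmic coordinates $F$ has bounded second derivatives on $\mathcal N$. So, with $i$ running over all entries,
$$\mathbb E_t\Delta F\le-\sum_i\sigma_i(N\mathbb E_tg_i)^2+C\max_i\sigma_i^2,\qquad|\Delta F|\lesssim\max_i\sigma_i.\tag{16}$$

Take $\varrho$ small, so that $\mathcal B=\{\|y\|\le\varrho,\ \epsilon\le\varrho^2\}$ lies in the interior of $\mathcal V\cap\mathcal N$. Let $\mathcal U=\mathcal B\cap\{F-F^*<\varrho^3\}$. The constants that restrict $\varrho$ do not depend on $\boldsymbol A^0$. Given a start in $\mathcal U$, Lemma 4 provides $\bar\tau$, independent of $\eta$, such that $\epsilon\le\varrho^2$ once $\tau_t\ge\bar\tau$.

*Until $\tau_t$ reaches $\bar\tau$.* Here $u_i\lesssim\bar\tau$, so $q_n\asymp1$ and $\sigma_i\lesssim\eta_t$, with constants depending on $\bar\tau$. Also $\sum\eta_t^2\le\eta\bar\tau=o(1)$. By (16) and Kolmogorov's inequality, $F-F^*\le2\varrho^3$ throughout this stage with probability $1-o(1)$. The steps are $o(1)$, so (15) keeps the iterates in $\mathcal B$, with $\|y\|\lesssim\varrho^{3/2}$.

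*Afterwards.* We filter the noise as in [14]. Starting from $w=0$, let
$$\Delta w_i=-\sigma_i\big(w_i+N(g_i-\mathbb E_tg_i)\big).$$
Then $|\Delta w_i^2|\lesssim\sigma_i$ and $\mathbb E_t\Delta w_i^2\le-\sigma_iw_i^2+C\sigma_i^2$. Since $u_i\lesssim\tau_t$,
$$\sum_t\min_i\sigma_i\gtrsim\sum_t\eta_t/\tau_t=\infty.$$
The barrier argument with $h_t=\sigma_i$ shows that $\sup_t\|w\|=o(1)$ with probability $1-o(1)$. It also shows that $w\to0$ almost surely if the iterates stay in $\mathcal B$.

The sequence $\tilde y=y-Lw$ satisfies the recursion of Lemma 5, with
$$|e_{t,i}|\lesssim\|y\|^2+\epsilon+\|w\|+\max_i\sigma_i .$$
In $\mathcal B$ these errors are $O(\varrho^2)+o(1)$. Lemma 5 gives $\|y\|\lesssim\varrho^{3/2}$, so the iterates never leave $\mathcal B$. Finally, $\epsilon$, $w$ and $\sigma$ tend to zero. Applying Lemma 5 from late times gives
$$\limsup\|y\|\le C(\limsup\|y\|)^2.$$
For $\varrho<1/C$ this forces $y\to0$. ∎

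### 5.4. Proof of Theorem 3

After rebalancing, $q_n\asymp1$ in $\mathcal N$, so the entry $(n,i)$ has $\sigma\asymp\eta_t\epsilon_{n,i}^p$. By (16),
$$\mathbb E_t\Delta F\le-c\eta_t\sum\epsilon_{n,i}^p(\mathbb E_tg_{n,i})^2+C\eta_t^2,$$
where the sum runs over all entries of all terms. This sum is a continuous function of $\boldsymbol T$. By Lemma 1(a) and (15), in a small set $\mathcal B$ it vanishes only at $\boldsymbol T^*$.

So for each $\delta>0$ the drift is at most $-c_\delta\eta_t$ where $F\ge F^*+\delta$, once $\eta_t$ is small. The barrier argument with $h_t=\eta_t$ keeps the iterates in $\mathcal B$ with probability $1-o(1)$ and gives $F\to F^*$. By (15), $\boldsymbol T^t\to\boldsymbol T^*$. ∎

## 6. EXAMPLES

Every value of $k$ occurs on an open set of data tensors.

**Proposition 1.** *Let the $A_n^*\ge0$ have full column rank, with more than $R$ positive entries in each column, and let $M^*>0$. Then Assumption 1 holds for some $X>0$. Every nearby tensor has a minimizer that satisfies Assumption 1 and has the same zero pattern.*

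*Proof.* Let $\mathcal J$ be the derivative of $\boldsymbol A\mapsto M$ at $\boldsymbol A^*$. In bases that extend the columns of the $A_n^*$, one sees that for $N\ge3$ its kernel consists of the infinitesimal rescalings. These vanish at the zero entries. Hence there is a tensor $Z'$ for which $\mathcal J^TZ'$ is the indicator of the zero entries.

Fix $n$ and $r$. For $m\neq n$, choose $b_m\ne0$ supported in $\operatorname{supp}a^*_{m,r}$ and orthogonal to the columns of $A_m^*$. Put $b_n=a^*_{n,r}$. The tensor $b_1\circ\cdots\circ b_N$ lies in $\ker\mathcal J^T$, and its entrywise product with $T_r^*$ has a nonzero mode-$n$ fiber sum. So a generic choice of $Z'$ has the property in (A3) for all $n$ and $r$.

Set $X=M^*-\delta\,(M^*)^{\cdot(2-\beta)}\circledast Z'$ with $\delta>0$ small. Then $Z^*=\delta Z'$, which gives (A1) and (A3). At $\delta=0$ the Hessian of $F_0$ is positive definite modulo rescalings, so (A2) holds by continuity. The last claim follows from the implicit function theorem. ∎

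For instance, take $N=3$, $R=2$ and the Itakura–Saito divergence, and let exactly one factor entry be zero. Then $\gamma^*=5/9$. The schedule $\eta(t+1)^{-0.55}$ satisfies the Robbins–Monro conditions, yet the minimizer is unstable under it. Since $\gamma_1\to1$ as $N\to\infty$ and $\beta\to-\infty$, no exponent below $1$ is safe for all orders and divergences.

## 7. CONCLUSION

For $\beta<1$, the admissible step sizes of fiber-sampled mirror descent are governed by the scaling ambiguity of the CPD. The critical exponent depends only on $\beta$, on the order, and on the number of modes in which each term has zeros. Rebalancing removes the restriction at little cost.

The results are asymptotic, and three cases remain open. The boundary case $\gamma=\gamma^*$ is decided only when Theorem 2(b) applies. For $1\le k<N$ and $\gamma\ge1/(3-\beta)$, we prove ejection from a fixed neighborhood but do not exclude a later return. Matrices are not covered, because (A1) rules out (A3) when $N=2$.

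## 8. REFERENCES

[1] W. Pu, S. Ibrahim, X. Fu, and M. Hong, "Fiber-sampled stochastic mirror descent for tensor decomposition with β-divergence," in *Proc. IEEE ICASSP*, 2021.

[2] W. Pu, S. Ibrahim, X. Fu, and M. Hong, "Stochastic mirror descent for low-rank tensor decomposition under non-Euclidean losses," arXiv:2104.14562, 2021.

[3] Z. Liu, Q. Wang, C. Cui, and Y. Xia, "Inertial accelerated stochastic mirror descent for large-scale generalized tensor CP decomposition," arXiv:2402.15771, 2024.

[4] I. Fatkhullin and N. He, "Taming nonconvex stochastic mirror descent with general Bregman divergence," in *Proc. AISTATS*, 2024.

[5] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, pp. 400–407, 1951.

[6] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Springer, 1999, pp. 1–68.

[7] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," in *Proc. NeurIPS*, 2018.

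[8] S. Marcotte, R. Gribonval, and G. Peyré, "Keep the momentum: Conservation laws beyond Euclidean gradient flows," in *Proc. ICML*, 2024.

[9] L. Ziyin, M. Wang, H. Li, and L. Wu, "Parameter symmetry and noise equilibrium of stochastic gradient descent," in *Proc. NeurIPS*, 2024.

[10] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," in *Proc. ICLR*, 2022.

[11] W. Kong, "A mini-batch counterexample to last-iterate convergence in definable optimization," arXiv:2608.19074, 2026.

[12] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.

[13] R. Meshulam, "On products of contractions," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

[14] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.
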